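# Minimax Rates for Separating a Smooth Trend From Jumps When a Window May Contain Several Jumps

Claude

*Autonomous unpublished manuscript*

The algorithm of Qiu and Yandell separates the jumps in the $m$th derivative of a regression function from the slope of its continuous part, assuming one jump per window. We determine how accurately that slope can be estimated when each interval of length $\Delta$ contains at most $r$ jumps of arbitrary sizes. The design is equally spaced, the errors are normal with known variance $\sigma^2$, the integers $m\ge0$ and $r\ge1$ are fixed, and $n\Delta$ exceeds a constant. For a linear continuous part, the minimax error is of order $\sigma n^{-1/2}\Delta^{-m-3/2+1/(4r+2)}$, so every additional jump allowed in a window changes the exponent. We also find the rate for Hölder slopes and the exact condition for uniform consistency. The lower bound rests on a finitely dependent random function that has a prescribed slope, at most $r$ jumps in every window, and vanishing odd moments below order $2r$.

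KEY WORDS: Continuous factor; Least squares coefficient; Minimax lower bound; Moment matching; Nonparametric jump regression model; Random spline.

## 1. INTRODUCTION

A long weather record shifts whenever a station is moved or an instrument is replaced. Some shifts are too small to detect, yet together they can imitate a trend. To study how well the two can be told apart, we use the model of Qiu and Yandell (1998),

$$Y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

$$f^{(m)}(t)=g(t)+\sum_{j=1}^{p}d_jI(t\ge s_j),\qquad 0\le t\le1.\tag{1.2}$$

The derivatives of $f$ of order below $m$ are absolutely continuous, and $g$ is continuously differentiable. The number, positions, and sizes of the jumps are unknown. We take the errors to be iid $N(0,\sigma^2)$ with $\sigma$ known.

Qiu and Yandell fitted a polynomial of order $m+1$ by least squares (LS) in a moving window. They split its leading coefficient into a *continuous factor* $\theta=g'$ and a jump factor, and they separated the two by comparing neighboring windows. This needs no prior bound on $\theta$, but it uses their assumption AS1, which allows one jump in a neighborhood. We consider the following family of assumptions, of which AS1 corresponds to the first.

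*AS(r).* Every closed interval of length $\Delta$ contains at most $r$ jump positions.

*Example 1.1: A Linear Trend.* Let $m=0$ and $g(t)=c+\theta t$, as in the steep-slope experiment of Qiu and Yandell (1998, sec. 5.2). An LS slope over a window of length $\Delta$ has standard deviation of order $\sigma n^{-1/2}\Delta^{-3/2}$. We show that, under AS(r), the best estimator improves on this by a factor of exact order $\Delta^{1/(4r+2)}$. Thus two jumps in every length $\Delta$ are harder to handle, by a power of $\Delta$, than one jump in every length $\Delta/2$.

Most work on this model concerns the jumps or $f$ itself. Examples are Müller (1992), Eubank and Speckman (1994), and, for a growing number of jumps, Wu and Zhou (2019). Pein (2021) proposed a method for estimating the two components together. We know of no published minimax theory for $\theta$ under AS(r) with unrestricted jump sizes. The closest results concern a normal mean when some observations have arbitrarily shifted means (Cai and Jin 2010; Carpentier, Delattre, Roquain, and Verzelen 2021; Kotekal and Gao 2024). In Example 1.1 they give a logarithmic improvement over a single window.

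Lower bounds by moment matching are well established (Lepski, Nemirovski, and Spokoiny 1999). The exponent $1/(4r+2)$ also occurs for mixtures with $r+1$ components (Heinrich and Kahn 2018; Wu and Yang 2020). Bandeira, Niles-Weed, and Rigollet (2020) related the divergence between Gaussian mixtures to their first unequal moment tensor. Those arguments use independent observations, whereas AS(r) couples every window to its neighbors. Dependence caused by separation also arises in multi-target detection (Abraham, Balanov, Bendory, and Esteve-Yagüe 2025). Our main task is to match $2r$ moments under the sliding constraint while keeping the dependence local.

Section 2 states the rates. Section 3 gives the estimator, and Section 4 gives the least favorable functions. Section 5 compares the rates with those of other methods, and Section 6 contains some remarks. Proofs are in the Appendixes.

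## 2. THE MINIMAX RATE

Fix $m\ge0$, $r\ge1$, and $\alpha>0$, and put $\ell=\lceil\alpha\rceil-1$. For $L\ge0$ and $0<\Delta\le1$, let $\mathcal F$ consist of the functions (1.2) that satisfy AS(r) and

$$|\theta^{(\ell)}(s)-\theta^{(\ell)}(t)|\le L|s-t|^{\alpha-\ell},\qquad s,t\in[0,1].$$

Neither $\theta$ nor the $d_j$ are assumed bounded. The case $L=0$, $\alpha=1$ is that of a linear $g$.

For $t_0\in[0,1]$, let $R_n$ be the infimum of the numbers $e$ for which some estimator satisfies

$$\sup_{f\in\mathcal F}P_f\{|\hat\theta-\theta(t_0)|>e\}\le1/4 .$$

Define

$$\gamma=\frac1{4r+2},\qquad \kappa=\sigma n^{-1/2}\Delta^{-m-3/2+\gamma},$$

$$v(H)=\max\{\sigma n^{-1/2}H^{-m-3/2},\ \kappa H^{-\gamma}\}.$$

The second term of $v(H)$ is the larger when $H>\Delta$. Let $H_*$ solve $LH^\alpha=v(H)$ if $L>v(1)$, and let $H_*=1$ otherwise. Unless stated otherwise, the constants $c,C$ and those implied by $\asymp$ depend only on $m,r,\alpha$.

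**Theorem 2.1.** There is a constant $C$ such that, if $n\min(\Delta,H_*)\ge C$, then

$$R_n\asymp v(H_*)=\max\left\{L^{\frac{2m+3}{2\alpha+2m+3}}\Big(\frac{\sigma^2}{n}\Big)^{\frac{\alpha}{2\alpha+2m+3}},\ \ L^{\frac{\gamma}{\alpha+\gamma}}\kappa^{\frac{\alpha}{\alpha+\gamma}},\ \ \kappa\right\}.\tag{2.1}$$

The first term is the usual rate for a derivative (Stone 1980). The other two reflect the jumps.

**Corollary 2.1.** Let $m,r,\alpha,L,\sigma$ be fixed and $\Delta=\Delta_n$. If

$$n\Delta_n^{\,2m+3-1/(2r+1)}\to\infty,\tag{2.2}$$

then $\theta$ and $g-g(0)$ can be estimated consistently in the supremum norm, uniformly over $\mathcal F$. If (2.2) fails, then $g(1)-g(0)$ has no uniformly consistent estimator, even when $g$ is known to be linear.

*Remark 2.1.* For small $\Delta$, the functions used in the lower bound have at most $1/\Delta$ jumps in all. The exponent is therefore set by how many jumps may fall close together, even when their total number is held to that allowed by AS(1).

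## 3. ESTIMATION OF THE CONTINUOUS FACTOR

A *window* $J$ is a set of $k\ge m+2$ consecutive design points. It is *clean* if its convex hull contains no jump. Let $Z_J$ be $(m+1)!$ times the leading coefficient of the LS polynomial of order $m+1$ on $J$. Then $Z_J$ is normal, with standard deviation

$$\tau\asymp\sigma n^{-1/2}(k/n)^{-m-3/2}.\tag{3.1}$$

If $J$ is clean, then $EZ_J=\langle\theta\rangle_J$, the average of $\theta$ under a known probability measure on the hull of $J$ (see Appendix A).

A *group* consists of $G=(r+2)^2$ adjacent disjoint windows. If $Gk\le n\Delta$, at most $r$ of them fail to be clean. With $u(z)=2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function, define

$$\psi(z_1,\dots,z_G)=\sum_{S\subset\{1,\dots,G\},\ |S|=r}\ \prod_{i\in S}\{2|u(z_i)|-1\}\sum_{j\notin S}u(z_j).\tag{3.2}$$

Suppose that the arguments are independent normal variables with variance 1, and that $G-r$ of their means are close to a small $y>0$. Then $E\psi$ is at least of order $y^{2r+1}$, whatever the other $r$ means are. An average of $\psi$ over $N$ groups can therefore reveal the sign of $y$ down to the order $N^{-1/(4r+2)}$.

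**The Slope-Estimation Algorithm**

The inputs are an interval $I\subset[0,1]$ of length $H$ and a confidence parameter $x\ge1$. The constants $C_1,C_2$ are fixed in Appendix A.

1. Put $k=\lfloor n\min\{\Delta/G,\ H/(C_1x)\}\rfloor$. Divide $I$ into $K=\max(1,8\ell^2)$ equal pieces $I_1,\dots,I_K$. In each piece take $N=\lfloor nH/(2KGk)\rfloor$ disjoint groups.
2. For a polynomial $P$ of degree at most $\ell$, let $S_i(P)$ be the average, over the groups in $I_i$, of $\psi$ evaluated at the residuals $(Z_J-\langle P\rangle_J)/\tau$.
3. Put $\eta=C_2\sqrt{x/N}$ and $\delta=3\max\{LH^\alpha,\ \tau\eta^{1/(2r+1)}\}$.
4. In a fixed list of the polynomials of degree at most $\ell$ with rational coefficients, take the first $\hat P$ with $S_i(\hat P-\delta)>0>S_i(\hat P+\delta)$ for all $i$. If there is none, put $\hat P=0$.

**Theorem 3.1.** If $n\min(\Delta,H)\ge Cx$, then for every $f\in\mathcal F$, with probability at least $1-e^{-x}$,

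$$\sup_I|\hat P-\theta|\le C_x\{LH^\alpha+v(H)\},$$

where $C_x$ depends only on $m,r,\alpha,x$.

## 4. LEAST FAVORABLE JUMPS

We now hide the sign of a given slope behind random jumps. Put $w=1/(10r)$. A set of real numbers is *admissible* if every closed interval of length $w$ contains at most $r$ of its points. The interval $[j,j+1)$ is called *cell* $j$.

**Theorem 4.1.** There are positive constants $\epsilon_0,d,C$, depending only on $m$ and $r$, with the following property. Let $N\ge1$ be an integer, and let $\vartheta$ be measurable, bounded by $\epsilon_0$ in absolute value, and zero outside $[0,N)$. Then there is a random function $X$ on the line such that

(a) the distributional derivative $X^{(m+1)}$ is $\vartheta(t)\,dt$ plus point masses on an admissible set with at most $2r+1$ points in each cell;

(b) $|X|\le C$, and $X=0$ outside $[-C,N+C]$;

(c) the restriction of $X$ to cell $j$ is a function of $W_{j-d},\dots,W_{j+d}$, where the $W_i$ are independent;

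(d) $E\{X(t_1)\cdots X(t_s)\}=0$ for every odd $s<2r$ and all $t_1,\dots,t_s$.

Thus $X$ and $-X$ have opposite continuous factors and the same moments through order $2r$.

*Remark 4.1.* Independent pieces separated by fixed jump-free gaps would not suffice, because the slope could be read from the gaps. Without such gaps, a window meeting two pieces could contain $2r$ jumps. Appendix B therefore first finds moments compatible with all windows at once. It then realizes them, one order at a time, by local changes to the law of a random spline.

The next result converts equal moments into statistical closeness.

**Theorem 4.2.** Let $F=(F_1,\dots,F_N)$, where the random vector $F_j$ is a function of $W_{j-d},\dots,W_{j+d}$ and the $W_i$ are independent. Suppose that the Euclidean norms satisfy $|F_j|\le a\le1/2$, and that all joint moments of $F$ of odd order below $2r$ vanish. Let $\xi$ be an independent standard normal vector. Then the total variation distance between the laws of $F+\xi$ and $-F+\xi$ is at most $C\sqrt N\,a^{2r+1}$, where $C$ depends only on $r$ and $d$.

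## 5. COMPARISON WITH OTHER METHODS

Let $g$ be linear. By (3.1), an LS coefficient from one clean window of length comparable to $\Delta$ has error of order $\sigma n^{-1/2}\Delta^{-m-3/2}$.

One can also treat the coefficients from all windows as normal observations, a small fixed fraction of which have shifted means. The estimator of Kotekal and Gao (2024) then reduces the error by a factor of order $\{\log(1/\Delta)\}^{-1/2}$, which is optimal in their model. Under AS(r) the shifts are also limited locally, and the factor becomes $\Delta^{1/(4r+2)}$. With known jump positions, averaging over clean windows would give $\Delta^{1/2}$.

Consistency requires $\Delta$ to be of larger order than the following quantities.

| Order of jumps | $r=1$ | $r=2$ | $r=3$ | One LS window |
|---|---|---|---|---|
| $m=0$ | $n^{-3/8}$ | $n^{-5/14}$ | $n^{-7/20}$ | $n^{-1/3}$ |
| $m=1$ | $n^{-3/14}$ | $n^{-5/24}$ | $n^{-7/34}$ | $n^{-1/5}$ |

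## 6. CONCLUDING REMARKS

The leading LS coefficients used by Qiu and Yandell suffice to attain the minimax rate for the continuous factor, for every fixed $m$ and $r$. The lower bound uses many small jumps, so it does not conflict with results for a fixed number of jumps of fixed sizes.

Three questions are left open: (a) the rate when $r$ grows with $n$, since we have not tracked the constants; (b) adaptation to $r,\Delta,\alpha,L$, all of which the algorithm uses; and (c) upper bounds for nonnormal errors of unknown variance.

## APPENDIX A: PROOF OF THEOREM 3.1

The norm of the discrete Chebyshev polynomial of degree $m+1$ gives

$$\tau^2=\frac{\sigma^2n^{2m+2}(2m+2)!\,(2m+3)!}{\{(m+1)!\}^2\prod_{|i|\le m+1}(k+i)},$$

which implies (3.1). By the Cauchy–Binet formula, the leading LS coefficient is a convex combination of divided differences of order $m+1$, with weights depending only on $J$. On a clean window, $(m+1)!$ times such a difference of $f$ is the integral of $\theta$ against a B-spline density. This defines $\langle\cdot\rangle_J$.

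Put $B(y)=2\Phi(y/\sqrt2)-1$. This function is odd and increasing, and it is concave on $[0,\infty)$. Also, $B(y)\ge y/2$ on $[0,1]$.

**Lemma A.1.** Let $z_i\sim N(y_i,1)$, $1\le i\le G$, be independent. If at least $G-r$ of the $y_i$ lie in $[y,2y]$, where $y>0$, then $E\psi\ge4B(y)^{2r+1}$.

*Proof.* We use the standard device of splitting a normal observation. If $\zeta\sim N(0,1)$ is independent of $z_i$, then $z_i+\zeta$ and $z_i-\zeta$ are independent, and the sign of each has mean $b_i=B(y_i)$. Given $z_i$, one sign has mean $u(z_i)$, and their product has mean $2|u(z_i)|-1$. Hence

$$E\psi=\sum_{|S|=r}\prod_{i\in S}b_i^2\sum_{j\notin S}b_j .$$

By concavity, $G-r$ of the $b_i$ lie in $[B(y),2B(y)]$. Call their indices good. By homogeneity, it suffices to show that the sum is at least 4 when the good $b_i$ lie in $[1,2]$ and the others are arbitrary.

Draw $S$ with probability proportional to $\prod_{i\in S}b_i^2$. The normalizing constant is at least 1, so it suffices to show that $\sum_jb_jP(j\notin S)\ge4$. The good indices contribute at least $G-2r$.

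For any other $j$, let $e_s$ be the $s$th elementary symmetric function of $(b_i^2)_{i\ne j}$. Every $r$-set avoiding $j$ contains a good index, so $e_r\le4Ge_{r-1}$. Therefore

$$|b_j|P(j\notin S)=\frac{|b_j|e_r}{e_r+b_j^2e_{r-1}}\le\frac{4G|b_j|}{4G+b_j^2}\le\sqrt G .$$

Finally, $G-2r-r\sqrt G=4$. ∎

We next bound the random error uniformly in $P$. Each $u\{(Z_J-\langle P\rangle_J)/\tau\}$ is a monotone transform of a function in a fixed finite-dimensional space. These functions form a VC-subgraph class and have polynomial uniform covering numbers (van der Vaart and Wellner 1996, lemmas 2.6.15 and 2.6.18, theorem 2.6.7). The covering bound passes to $\psi$, a bounded Lipschitz function of $G$ of them.

Symmetrization and Dudley's entropy bound need only independence of the groups. They give $E\sup_P|S_i(P)-ES_i(P)|\le CN^{-1/2}$. By the bounded differences inequality, for a suitable $C_2$,

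$$\max_i\sup_P|S_i(P)-ES_i(P)|\le\eta\tag{A.1}$$

with probability at least $1-e^{-x}$. Choose $C_1$ so large that $N\ge1$ and $\eta^{1/(2r+1)}\le1/2$. The hypothesis of the theorem ensures that $k\ge m+2$ and that the groups fit in the pieces.

Assume (A.1). If $y\ge2\delta/3$, then $B(y/\tau)^{2r+1}\ge\eta$. Lemma A.1 then gives

$$y\le\theta-P\le2y\ \text{ on }I_i\quad\Longrightarrow\quad S_i(P)>0.\tag{A.2}$$

Because $\psi$ is odd, the same holds with the signs reversed.

A Taylor polynomial $P_0$ satisfies $|\theta-P_0|\le LH^\alpha\le\delta/3$ on $I$. By (A.2), it satisfies the inequalities in Step 4. By continuity, so does some rational polynomial.

Let $A=\sup_I|P_0-\hat P|$, and suppose that $A\ge6\delta$. Markov's inequality for polynomials bounds the derivative of $P_0-\hat P$ by $2\ell^2A/H$, so it varies by at most $A/4$ on a piece. If it attains the value $A$, then on some piece $A/2\le\theta-\hat P-\delta\le A$. By (A.2), $S_i(\hat P+\delta)>0$ there, contrary to Step 4. The value $-A$ is excluded in the same way.

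Thus $\sup_I|\hat P-\theta|\le7\delta$. For fixed $x$ we have $k/n\asymp\min(\Delta,H)$ and $N\asymp nH/k$. Hence $\tau N^{-\gamma}\asymp v(H)$, which completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 4.1

Constants here depend only on $m$ and $r$. We fix $N$ and make the construction for all permitted $\vartheta$ at once. Write $\epsilon=\sup|\vartheta|\le1$. We identify $\vartheta$ with the measure $\vartheta(t)\,dt$ and write $\vartheta_j$ for its restriction to cell $j$. A *short interval* is a closed interval of length $w$.

### B.1 An Algebra of Moments

The *posts* of cell $j$ are the points $j+1/4+i/(4r)$, $0\le i\le2r$. Let $\mu$ be Lebesgue measure plus counting measure on all posts. For each partition of $\{1,\dots,s\}$, take one copy of $\mu$ per block, and map their product to $\mathbb R^s$ by repeating coordinates within blocks. Let $\mu_s$ be the sum of the resulting measures.

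An element of degree $s$ is a compactly supported finite signed measure on $\mathbb R^s$ that is invariant under permutations of the coordinates. We multiply elements by the symmetrized tensor product and discard degrees above $2r$. This gives a commutative algebra, in which the series for $\exp$ and $\log$ are finite sums. In degree $s$, put

$$\|\lambda\|=\inf\{c:|\lambda|\le c\mu_s\}.$$

Then $\|\lambda\lambda'\|\le\|\lambda\|\,\|\lambda'\|$. We use four terms.

- An element is *admissible* if it is concentrated on tuples whose coordinates form an admissible set.
- It is *sparse* if it has only even degrees, and its part of degree $2k$ is concentrated on tuples with at most $k$ distinct values in every short interval.
- An element of positive degree is *balanced* if integrating any polynomial of degree at most $m$ in one coordinate gives the zero measure.
- A *piece at $j$* is a balanced element supported in $[j-C,j+C]^s$ that depends on $\vartheta$ only through its restriction to $[j-C,j+C]$.

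Sparse elements are closed under sums and products, and so are balanced elements.

### B.2 A Random Spline

Define a law $P_0$ for independent cell variables $\omega_j$ as follows. Draw $k_j$ uniformly from $\{0,\dots,2r\}$. Draw *candidates* $u_{j1},\dots,u_{jk_j}$ independently from $\mu$ normalized on cell $j$. Draw amplitudes $\xi_{j0},\dots,\xi_{j,2r}$ independently and uniformly from $[-1,1]$.

The candidates of cell $j$ are *kept* if the candidates of cells $j-1,j,j+1$ together form an admissible set. A candidate lies within $w$ of at most one post. We may therefore define the *anchor* $z_j$ as the leftmost post of cell $j$ that is farther than $w$ from all candidates. The anchors and kept candidates of all cells form an admissible set.

For a measure $\nu$, let $\Pi_j\nu$ be $\nu$ minus the unique measure on $z_{j+1},\dots,z_{j+m+1}$ with the same moments of orders $0,\dots,m$. Anchors are at least $1/2$ apart, so the Lagrange coefficients involved are bounded for $\nu$ supported near cell $j$. Put

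$$V_j=\Pi_j\Big(\vartheta_j+\xi_{j0}\delta_{z_j}+\sum_{i:\ u_{ji}\text{ kept}}\xi_{ji}\delta_{u_{ji}}\Big)$$

for $-D_0\le j\le N+D_0$, and $V_j=0$ otherwise. No constant below depends on $D_0$. We take $D_0$ large enough that this range contains all blocks modified in Section B.5. Set

$$V=\sum_jV_j,\qquad X(t)=\frac1{m!}\int_{u\le t}(t-u)^m\,dV(u).$$

Each $V_j$ is balanced, so its contribution to $X$ vanishes outside $[j,j+m+2]$. Thus (a) and (b) hold for every $\omega$. Under any law of $\omega$, the moment series $\rho=E\exp(V)$ has the property that

$$e^{-\vartheta}\rho=E\exp(V-\vartheta)\ \text{ is admissible.}\tag{B.1}$$

Under $P_0$, every joint moment $E(V_{j_1}\cdots V_{j_s})$ is balanced and has norm at most $C$. When $\vartheta=0$ it is also sparse. Indeed, only terms in which each amplitude appears an even number of times survive, and each amplitude multiplies a measure whose atoms are more than $w$ apart.

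Expand $\log\rho$ in joint cumulants of the $V_j$, and collect the terms by their smallest index. Cumulants with widely separated indices vanish by independence. Hence, for $\vartheta=0$ and the law $P_0$,

$$\log\rho=\sum_j\sum_{k=1}^rb_{jk},\tag{B.2}$$

where $b_{jk}$ is a sparse piece at $j$ of degree $2k$ and bounded norm.

### B.3 The Target Moments

**Lemma B.1.** There is an element $\Psi$, with constant term 1 and only even degrees, such that $e^{-\vartheta}\Psi$ is admissible. In each degree, $\log\Psi-\sum b_{jk}$ is a sum over $j$ of pieces at $j$ of norm at most $C\epsilon$.

*Proof.* Put $c_k=\prod_{i=0}^{k-1}(2i+1-2r)$, which is never zero. Let $\mathcal R$ divide the part of degree $2k$ by $c_k$.

*Step 1: If $T$ is sparse, then $e^{-\vartheta}\mathcal R(e^{\vartheta^2/2}T)$ is admissible.* Let $T$ have degree $2k$, and put $s=r-k$. The expression equals $Te^{-\vartheta}F(\vartheta)$, where

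$$F(x)=\sum_i\frac{x^{2i}}{2^i\,i!\,c_{k+i}}.$$

This series satisfies $xF''-2sF'-xF=0$. The coefficients $g_i$ of $e^{-x}F(x)$ therefore satisfy

$$(i+1)(i-2s)g_{i+1}=2(s-i)g_i .$$

It follows that $g_i=0$ for $s<i\le2s$. (This is the classical identity behind the Padé approximation of the exponential.) Through degree $2r$, only the terms $T\vartheta^i$ with $i\le s$ remain. They have at most $k+s=r$ distinct values in a short interval.

*Step 2: A local substitute for $\vartheta^2/2$.* Balance $\vartheta_j$ by subtracting a measure on the leftmost posts of cells $j+3,\dots,j+m+3$. Balance $\vartheta_{j-1}+\vartheta_j+\vartheta_{j+1}$ in the same way using cells $j-m-3,\dots,j-3$. Let $q_j$ be half the product of the two results, and let $Q=\sum q_j$.

Then $q_j$ is a piece at $j$ of norm at most $C\epsilon^2$. The difference $Q-\vartheta^2/2$ is concentrated on pairs more than $w$ apart, so it is sparse.

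*Step 3: Definition of $\Psi$.* Choose a constant $R_0$ such that $q_j$ and $b_{jk}$ are supported within $R_0$ of $j$. For now, regard them as free commuting variables with index $j$ and weights 1 and $k$. The operator $\mathcal R$ divides weight $k$ by $c_k$. Call a monomial *connected* if its sorted indices have gaps of at most $2R_0+1$. Put

$$\Psi=\exp\Big(\sum b_{jk}+\sum_M\beta_MM\Big),\qquad T=e^{-Q}\mathcal R^{-1}\Psi,$$

where $M$ runs over the connected monomials of weight at most $r$ that contain some $q_j$.

If $M$ has weight $k$, its coefficient in $T$ is $c_k\beta_M$ plus terms determined by its proper divisors. Choose the $\beta_M$ recursively to make these coefficients zero. The $\beta_M$ are bounded, and boundedly many $M$ have a given smallest index. Thus $\log\Psi$ has the required form.

*Step 4: After substitution, $T$ is sparse.* Fix a short interval, and call an index *near* if it is within $R_0$ of that interval. For a monomial $M$, let $\mathrm{in}(M)$ count its factors $q_j$ with near index. Let $\mathrm{out}(M)$ be the total weight of its factors whose indices are not near. The monomials with $\mathrm{in}\le\mathrm{out}$ span an algebra $\mathcal H$.

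We show by induction on weight that a monomial $M$ with $\mathrm{in}(M)>\mathrm{out}(M)$ has coefficient zero in $T$. For connected $M$ this holds by Step 3. Otherwise write $M=M'M''$, where $M'$ is the connected component containing all near indices. Work modulo the monomials that do not divide $M$.

Then $\Psi=\Psi'\Psi''$ and $Q=Q'+Q''$, split according to the variables of $M'$ and $M''$. By induction, $e^{-Q'}\mathcal R^{-1}\Psi'\in\mathcal H$. Since $e^{-Q''}\in\mathcal H$, we have $\Psi'\in\mathcal R(e^Q\mathcal H)$.

This last space is stable under multiplication by any variable $x$ whose index is not near. To see this, let $x$ have weight $k$, and let $\mathcal N$ multiply each monomial by its weight. Then

$$\mathcal R^{-1}x\mathcal R=x\prod_{i=0}^{k-1}(2\mathcal N+2i+1-2r),\qquad \mathcal N(e^Qh)=e^Q(Qh+\mathcal Nh).$$

So $\mathcal R^{-1}x\mathcal R$ maps $e^Q\mathcal H$ into $e^Q\sum_{i\le k}xQ^i\mathcal H$, and $xQ^i\in\mathcal H$ for $i\le k$. It follows that $\Psi'\Psi''\in\mathcal R(e^Q\mathcal H)$, which completes the induction.

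Now substitute the measures for the variables. Consider a monomial of $T$, and let $k'$ be the weight of its near factors $b_{jk}$. The number of distinct values it places in the short interval is at most

$$2\,\mathrm{in}+k'\le\mathrm{in}+\mathrm{out}+k',$$

and the right side is its weight. The interval was arbitrary, so $T$ is sparse.

Finally, $\Psi=\mathcal R(e^{\vartheta^2/2}\,e^{Q-\vartheta^2/2}T)$, and Step 1 applies. ∎

### B.4 Changing One Moment

**Lemma B.2.** Let $\lambda$ be balanced and admissible, of degree $1\le s\le2r$, and supported in cells $j-R,\dots,j+R$. Let $\mathcal B$ be the block of cells $j-R-1,\dots,j+R+m+1$. There is a function $\chi(\omega_{\mathcal B})$, depending linearly on $\lambda$, such that $|\chi|\le C_R\|\lambda\|$ and, for every value of $\omega$ outside $\mathcal B$,

$$\int\chi\exp(V)\,dP_0(\omega_{\mathcal B})=\lambda+\text{terms of degree above }s.\tag{B.3}$$

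In particular, $\chi$ has mean zero.

*Proof.* Take an admissible tuple $u=(u_1,\dots,u_s)$ in cells $j-R,\dots,j+R$. Consider the configuration in $\mathcal B$ whose candidates are the distinct values of $u$, listed in increasing order in each cell. All of them are kept. The last $m+1$ anchors are leftmost posts, so $\Pi=\Pi_{j+R}$ does not depend on $u$.

Given this configuration, $V$ is affine in the amplitudes. If $u_l$ lies in cell $i$, its partial derivatives include $\Pi_i\delta_{u_l}$ and $\Pi_{i'}\delta_{z_{i'}}$ for $i<i'\le j+R$. Use the latter successively to remove the atoms at $z_{i+1},\dots,z_{j+R}$ from the former. The result is balanced, so it equals $\Pi\delta_{u_l}$. Thus $\Pi\delta_{u_l}=\partial_{v_l}V$ for a direction $v_l$ in amplitude space with $|v_l|\le C_R$.

Let $\varphi$ be a smooth probability density supported inside the cube of amplitudes of $\mathcal B$. Let $\nu_u$ be the point mass at the configuration, times the signed density $(-1)^s\partial_{v_1}\cdots\partial_{v_s}\varphi$. Integration by parts gives

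$$\int\exp(V)\,d\nu_u=\Pi\delta_{u_1}\cdots\Pi\delta_{u_s}+\text{terms of degree above }s.$$

The measure $\delta_t-\Pi\delta_t$ has fixed atoms, and its coefficients are polynomials in $t$ of degree at most $m$. Since $\lambda$ is balanced, the displayed product integrates against $\lambda$ to $\lambda$ itself.

The image of $\mu_s$, restricted to these tuples, under the map from $u$ to its configuration is at most $C_R$ times the $P_0$-law of the configuration. Hence $\int\nu_u\,d\lambda(u)$ has a density $\chi$ with respect to $P_0$, bounded by $C_R\|\lambda\|$. ∎

### B.5 Realizing the Target

We modify $P_0$ in stages $s=1,\dots,2r-1$. Stage $s$ introduces a constant $R_s\ge R_{s-1}$ and functions $\chi_{sj}$ of the cells $j-R_s,\dots,j+R_s$. They will have mean zero, satisfy $|\chi_{sj}|\le C\epsilon\le1/2$, and depend on $\vartheta$ only within distance $C$ of $j$. They vanish unless $0\le j<N$.

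Let $\eta_{sj}$, $j\in\mathbb Z$, be independent fair bits. Call $(s,j)$ *active* if $\eta_{sj}=1$ and $\eta_{ti}=0$ for all other $(t,i)$ with $t\le s$ and $|i-j|\le2R_s$. This event has a constant probability $\pi_s>0$, and the blocks of active pairs are disjoint. After stage $s$, the law of $\omega$ given the bits has $P_0$-density

$$\prod_{t\le s,\ (t,j)\text{ active}}(1+\chi_{tj}).\tag{B.4}$$

This law satisfies (c). For $W_j$, take the bits at $j$, a $P_0$-sample of $\omega_j$, and one sample from each modified block law centered at $j$.

The marginal law of any bounded run of cells depends only on nearby values of $\vartheta$, and its $P_0$-density is within $C\epsilon$ of 1. Also, $\vartheta$ changes $V_j$ by a measure of norm at most $C\epsilon$. The cumulant expansion therefore shows that, in each degree, $\log\rho-\sum b_{jk}$ is a sum over $j$ of pieces at $j$ of norm at most $C\epsilon$.

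Suppose that after stage $s-1$ we have $\rho=\Psi$ in degrees below $s$, for every permitted $\vartheta$. This is true for $s=1$. Let $D(\vartheta)$ be the part of $\Psi-\rho$ of degree $s$. It has two further descriptions.

- It is the part of degree $s$ of $e^{-\vartheta}(\Psi-\rho)$. By (B.1) and Lemma B.1, it is admissible.
- It is the part of degree $s$ of $\log\Psi-\log\rho$. It is therefore a sum over $i$ of pieces at $i$ of norm at most $C\epsilon$. In particular, $D(0)=0$.

These pieces need not be admissible individually, so we use a different decomposition. Put

$$\lambda_j=D(\vartheta I_{(-\infty,j+1)})-D(\vartheta I_{(-\infty,j)}),\qquad0\le j<N.$$

Then $\sum_j\lambda_j=D(\vartheta)$, and each $\lambda_j$ is admissible. Pieces far from $j$ cancel in the difference. Hence $\lambda_j$ is itself a piece at $j$ of norm at most $C\epsilon$.

Apply Lemma B.2 to $\lambda_j/\pi_s$ to obtain $\chi_{sj}$. Choose $R_s$ to cover its block, and reduce $\epsilon_0$ so that $|\chi_{sj}|\le1/2$.

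Expand the new factors in (B.4). By (B.3), a term containing $\chi_{sj}$ contributes nothing below degree $s$. In degree $s$, integration over its block gives $\lambda_j/\pi_s$, whatever the other cells contain. A term with a second new factor then integrates to zero. Averaging over the bits shows that $\rho$ is unchanged below degree $s$ and changes by $\sum_j\lambda_j$ in degree $s$. This completes the induction.

After the last stage, $\rho=\Psi$ in degrees below $2r$. Since $\Psi$ has only even degrees, $EV^{\otimes s}=0$ for odd $s<2r$. This gives (d). ∎

## APPENDIX C: PROOF OF THEOREM 4.2

Let $P$ be the law of $Y=F+\xi$. We approximate $P$ by a law invariant under $y\mapsto-y$, using a cumulant expansion.

Fix $j$. Put $A=\{i\ge1:j-4dr\le i\le j\}$ and $A'=A\setminus\{j\}$. Let $\mathcal G$ be generated by the $W_i$ with $i<j-4dr+d$. All $F_i$ preceding $A$ are $\mathcal G$-measurable.

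Let $E_1,E_2,E_3$ refer to the law of $F$ given $\mathcal G$, the law of $F$, and the law of $-F$. For complex $z$, define

$$L^\nu_A(z,y)=E_\nu\exp\sum_{i\in A}\{z\langle F_i,y_i\rangle-z^2|F_i|^2/2\},\qquad p_\nu=L_A^\nu/L_{A'}^\nu .$$

We claim that the three $p_\nu$ have the same Taylor coefficients at $z=0$ through order $2r$. For $p_2$ and $p_3$, this follows from the equality of moments.

For $p_1$ and $p_2$, expand $\log p_\nu$ in joint cumulants of the summands in the exponent. Only cumulants involving the index $j$ remain, and one of order $s$ is $O(z^s)$. Under either law, a cumulant vanishes if its sorted indices have a gap exceeding $2d$. For $s\le2r$, the surviving indices are thus at least $j-2d(2r-1)$. The corresponding $F_i$ are jointly independent of $\mathcal G$, which proves the claim.

Consequently, for $\nu=2,3$, the entire function $L_A^1L_{A'}^\nu-L_A^\nu L_{A'}^1$ has a zero of order at least $2r+1$ at the origin. By Cauchy's formula, its modulus at $z=1$ is at most $2a^{2r+1}$ times its average modulus on $|z|=1/a$.

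Let $y$ be standard normal, and fix $q<\infty$. By Minkowski's inequality, $L_A^\nu$ and $L_{A'}^\nu$ have $L^q$ norms at most $C_q$ for $|z|\le1/a$. By Jensen's inequality, so do their reciprocals at $z=1$. These bounds do not depend on the dimension. From now on set $z=1$. Hölder's inequality gives

$$\|p_1-p_\nu\|_4\le Ca^{2r+1},\qquad\nu=2,3.\tag{C.1}$$

Define a law $\bar P$ by giving $y_j$, conditionally on its past, the density $\bar p=(p_2+p_3)/2$ with respect to the standard normal law. Since $p_3(y)=p_2(-y)$, this law is invariant under $y\mapsto-y$.

Under $P$, the density of $Y_j$ given its past and $\mathcal G$ is $p_1$. By convexity, conditioning on $\mathcal G$ can only increase the $j$th term in the chain rule for the Kullback–Leibler divergence. Bounding that divergence by the chi-squared divergence, and using (C.1), we obtain

$$\mathrm{KL}(P,\bar P)\le\sum_jE\left\{L^1_{A'}\frac{(p_1-\bar p)^2}{\bar p}\right\}\le CNa^{4r+2}.$$

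Here the expectation is over $\mathcal G$ and standard normal $y$. Pinsker's inequality bounds the distance from $P$ to $\bar P$. By symmetry, the law of $-F+\xi$ is equally close to $\bar P$. ∎

## APPENDIX D: PROOFS OF THEOREM 2.1 AND COROLLARY 2.1

*Upper bound.* Apply Theorem 3.1 with $x=2$ on an interval of length $H_*$ containing $t_0$, and use $LH_*^\alpha\le v(H_*)$. For the equality in (2.1), equate $LH^\alpha$ with each term of $v(H)$ and note that $v(1)=\kappa$.

*Lower bound.* Write $H=H_*$ and $b=c\,v(H)$, with $c$ small. Fix a smooth $\phi$ supported in $(-1,1)$ with $\phi^{(m+1)}(0)=1$. On $[0,1]$, put $\theta_0(t)=\phi^{(m+1)}\{(t-t_0)/H\}$ if $H<1$, and $\theta_0=1$ if $H=1$. Then $\pm b\theta_0$ satisfy the Hölder condition, because $b=cLH^\alpha$ when $H<1$.

If $H<\Delta$, take $f(t)=bH^{m+1}\phi\{(t-t_0)/H\}$. It has no jumps, and $\sum_if(i/n)^2/\sigma^2\le Cc^2$. The laws of the data under $f$ and $-f$ are within total variation distance $1/4$ for small $c$.

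Now let $H\ge\Delta$. Extend $\theta_0$ by zero, and let $[t_1,t_1+2H]$ contain its support. Put $h=\Delta/w$ and $c_0=\epsilon_0/\sup|\theta_0|$. Apply Theorem 4.1 to $\vartheta(x)=c_0\theta_0(t_1+hx)$ with $N=\lfloor2H/h\rfloor+1$, and set

$$f(t)=(b/c_0)\,h^{m+1}X\{(t-t_1)/h\}.$$

Both $f$ and $-f$ always belong to $\mathcal F$, with continuous factors $\pm b\theta_0$.

Let $F_j$ list the values $f(i/n)/\sigma$ in rescaled cell $j$. There are at most $2nh$ of them, so

$$|F_j|\le Cb\sqrt n\,h^{m+3/2}/\sigma\le Cc(\Delta/H)^\gamma .$$

The nonzero $F_j$ lie in a fixed run of at most $CH/\Delta$ cells. By Theorem 4.2, the two mixture laws of the data are within distance $Cc^{2r+1}\le1/4$ for small $c$.

In either case, suppose that an estimator had error below $b$ with probability at least $3/4$ throughout $\mathcal F$. The event that it is positive would have probability at least $3/4$ under one law and at most $1/4$ under the other. This is impossible, so $R_n\ge b$. ∎

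*Proof of the corollary.* Condition (2.2) says that $\kappa\to0$. It implies that $n\Delta_n\to\infty$ and that $v(H)\to0$ for each fixed $H$. Cover $[0,1]$ by $M$ intervals of length $1/M$, and apply Theorem 3.1 on each with $x=M$.

The proof of that theorem bounds the error by $7\delta\le21LM^{-\alpha}+C_Mv(1/M)$ on all the intervals, with probability at least $1-Me^{-M}$. Letting $M$ increase slowly gives a uniformly consistent estimator of $\theta$. Its integral estimates $g-g(0)$.

If (2.2) fails, then $\kappa$ is bounded below along a subsequence. Increasing $\Delta_n$ shrinks $\mathcal F$, so we may assume that $\kappa$ is a positive constant along it. Then $n\Delta_n\to\infty$. The construction above with $H=1$ is valid for every $L$. It gives two mixture laws within distance $1/4$, under which $g$ is linear and $g(1)-g(0)=\pm c\kappa$. Uniform consistency is therefore impossible. ∎
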